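# Dynamics of Fuzzy-Rough Cognitive Networks with S-Shaped Transfer Functions: Keeping the Classes Apart for Most Initial Values Needs Slope exp(Θ(N^{3/2}))

Claude

*Autonomous unpublished manuscript*

**Abstract:** The positive neurons of a fuzzy-rough cognitive network with $N$ decision classes affect the decision only while their activation values differ. Simulations with the logistic function suggest that, for large $N$, these differences vanish for most initial values. We ask whether another transfer function can prevent this, when the weights and the synchronous update are unchanged and the initial values are uniform on the unit cube. Let $f:\mathbb R\to[0,1]$ be S-shaped (nondecreasing, first convex and then concave) with slope at most $L\ge1$. We prove that the differences tend to zero outside a set of volume $O(N^{-1/2}+N^{-3/2}\ln L)$. Conversely, for fixed $0<p<1$ and large $N$, we construct an analytic S-shaped function of slope $\exp(O(N^{3/2}))$ that selects the correct winner on a set of volume at least $p$. The least sufficient slope is therefore $\exp(\Theta(N^{3/2}))$. The shape assumption is essential: for large $N$, a sum of two S-shaped functions succeeds with any slope above $1/2$, although with a very small winning margin.

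**Keywords:** fuzzy-rough cognitive network; fuzzy cognitive map; transfer function; basin of attraction; synchronization; lower bound

## 1. Introduction

Fuzzy cognitive maps [1] are recurrent networks whose neurons and weights have a direct interpretation. Nápoles et al. [2] combined them with fuzzy-rough sets to obtain classifiers called fuzzy-rough cognitive networks (FRCNs). The weights of an FRCN follow from the meaning of its neurons and are not learned. The transfer function is thus the natural part of the recurrent reasoning for a designer to adjust.

Concepción et al. [3] proved that the iteration preserves the ranking of the positive neurons. Harmati [4], whose paper is our starting point, analysed these neurons for the logistic function. He gave a contraction condition under which they all tend to the same value. For larger slopes he found limit cycles whose points again have equal coordinates. In his experiment with eight classes, 99.97% of the points of the finest grid ended in such a cycle.

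For general symmetric networks, Marcus and Westervelt [5] and Koiran [6] studied convergence to fixed points and cycles of period two, but not the sizes of the basins. Grossberg [7] showed that in continuous-time competitive networks the shape of the signal function decides whether differences are enhanced or erased. Bueno and Salmeron [8] compared several transfer functions for fuzzy cognitive maps. We know of no earlier bound on the basins of an FRCN that holds beyond the contractive range for a whole class of transfer functions.

In this paper we determine how far the loss of information found in [4] extends. The contributions are the following.

- For every S-shaped transfer function of slope $\exp(o(N^{3/2}))$, the positive neurons become asymptotically equal for all but a vanishing proportion of the initial values (Theorem 1). The contraction condition of [4] covers all initial values, but only slopes of order $1/N$.
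- The exponent $3/2$ is optimal. Moreover, for each $N\ge4$, a mixture of two logistic functions gives convergence to the correct winner for a proportion of initial values arbitrarily close to one (Theorem 2). So the weights alone do not force oscillation to prevail.
- For large $N$ and sums of two S-shaped functions, the critical slope is $1/2$, if no minimum winning margin is required (Theorem 3).

Section 2 describes the model and Section 3 collects the tools. Section 4 proves the lower bound on the slope, and Section 5 gives the constructions. Section 6 relates the results to the decision, and Section 7 concludes.

## 2. Fuzzy-Rough Cognitive Networks

### 2.1. The Positive Neurons

An FRCN has one positive neuron for each of its $N$ classes. Each acts on itself with weight $1$ and on the other positive neurons with weight $-1$. They receive no other input. Their activation vector therefore evolves by

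$$x^{t+1}=f(Wx^t),\qquad W=2I-\mathbf 1\mathbf 1^T,\qquad x^0\in[0,1]^N, \tag{1}$$

where $\mathbf 1=(1,\dots,1)^T$ and $f$ acts on each coordinate. The usual choice is $f(y)=\sigma(\lambda y)$ with $\sigma(y)=1/(1+e^{-y})$. Its maximal slope is $\lambda/4$.

**Definition 1.** A function $f:\mathbb R\to[0,1]$ is *S-shaped with slope at most $L$* if $f(b)-f(a)=\int_a^b\varphi$ for all $a,b$, where $\varphi:\mathbb R\to[0,L]$ is nondecreasing on $(-\infty,\theta]$ and nonincreasing on $[\theta,\infty)$ for some $\theta$.

This includes the logistic, arctangent, error and ramp functions, with any shift and any scaling into $[0,1]$. The function may depend on $N$.

**Definition 2.** An orbit *collapses* if $\max_i x_i^t-\min_i x_i^t\to0$. Otherwise it *survives*. It *selects the winner* if it converges to a fixed point with one high and $N-1$ equal lower coordinates, where the high coordinate is the largest one of $x^0$.

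Let $V_N(f)$ be the volume of the set of surviving initial vectors, and $B_N(f)$ the volume of the set of those that select the winner. Then $B_N(f)\le V_N(f)$. Volume is the continuous counterpart of the grid counts in [4].

### 2.2. Preliminary Results on the Dynamics

The following facts are known for the logistic function.

- If the slope is below $1/\max\{2,N-2\}$, every orbit tends to the fixed point with equal coordinates ([4], Lemma 1 and Theorem 2).
- If the slope is at most $1/2$, every fixed point has equal coordinates [3].
- At $\lambda=5$, simulations for $4\le N\le8$ show a growing share of orbits tending to a cycle with equal coordinates [4].

Both the fixed point and the cycle with equal coordinates are instances of collapse.

## 3. Mathematical Background

### 3.1. The Input Vector

We follow the *state* $u^t=Wx^t$, which satisfies $u^{t+1}=\Phi(u^t)$ with

$$\Phi(u)_i=2f(u_i)-\sum_jf(u_j).$$

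For a state $u$ and a nondecreasing $f$, put

$$H(u)=[\min u,\max u],\qquad \omega(u)=f(\max u)-f(\min u).$$

Writing $|\cdot|$ for length, we have

$$|H(\Phi(u))|=2\omega(u). \tag{2}$$

Collapse means that $|H(u^t)|\to0$. By (2), a surviving state has $|H(u)|>0$ and $\omega(u)>0$. Also, any slope below $1/2$ makes every orbit collapse, whatever the shape of $f$.

On the diagonal, $\Phi(c\mathbf 1)=g(c)\mathbf 1$ with $g(c)=-(N-2)f(c)$. The map $g$ is continuous and nonincreasing, so it has a unique fixed point $c^*$. We have $\|W\|_\infty=N$. The eigenvalues of $W$ are $2$ and $2-N$, so $\|W\|_2=N-2$ for $N\ge4$.

We write $f[a,b]$ for the slope of the chord between $a$ and $b$. It is nondecreasing in each argument on an interval where $f$ is convex, and nonincreasing where $f$ is concave.

The *reflection* replaces $x$ by $\mathbf 1-x$, $u$ by $(2-N)\mathbf 1-u$, and $f(y)$ by $1-f(2-N-y)$. It preserves (1), volume, collapse and Definition 1, and it exchanges the convex and concave parts of $f$.

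### 3.2. Elements of Measure and Probability

Call a set of reals *$\ell$-separated* if its points are at mutual distance at least $\ell$. Taking a maximal such subset gives the *packing principle*: if every $\ell$-separated subset of $E\subset\mathbb R$ has at most $n$ points, then $E$ has measure at most $2n\ell$.

Let $x$ be uniform on $[0,1]^N$ and write

$$x_i=e^{-rw_i},\qquad w_i\ge0,\quad\sum_iw_i=1. \tag{3}$$

The variables $rw_i$ are independent standard exponentials. Hence $w$ is uniform on the simplex and independent of $r$, and $r$ has the gamma distribution of shape $N$. By Stirling's formula, the density of $r$ is at most $N^{-1/2}$.

The sum $S=\sum_ix_i$ satisfies $\mathbb P(S\le s)\le s^N/N!$ for $s\geq 0$. By the Berry–Esseen theorem, it lies in any given interval of length $2$ with probability $O(N^{-1/2})$.

## 4. General Results on S-Shaped Transfer Functions

In this section $f$ is S-shaped with slope at most $L\ge1$, and

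$$\Lambda=NL,\qquad\eta=\Lambda^{-3}.$$

The letter $C$ denotes absolute constants. In the lemmas, $N$ exceeds a suitable absolute constant. We may assume $\varphi(\theta)>\eta$, since otherwise all orbits collapse. The *flat tails* of $f$ are

$$T_-=\{y\le\theta:\varphi(y)\le\eta\},\qquad T_+=\{y\ge\theta:\varphi(y)\le\eta\}.$$

The plan is as follows. Where $\varphi$ is nearly constant, nearby orbits move apart, relative to the lengths of their intervals $H$, by a factor of order $N$ per step. Almost every surviving orbit must therefore meet a place where $\varphi$ doubles. There are only $O(\ln\Lambda)$ doublings outside the flat tails. The tails may contain arbitrarily many, so we treat them first.

### 4.1. The Flat Tails

The first lemma adapts Denjoy's idea of controlling distortion along disjoint intervals (see [9]).

**Lemma 1.** *Let $c_t=g^t(c_0)$, and suppose that $c_2$ lies between $c_0$ and $c^*$. If $\|u-c_0\mathbf 1\|_2\le|c_2-c_0|/(64\Lambda^4)$, then $u$ collapses.*

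**Proof.** By reflection, assume $c^*\le\theta$. Since $g$ is monotone, $c_{t+2}$ lies between $c_t$ and $c^*$ for every $t$. Hence $D_t=|c_{t+2}-c_t|\to0$.

Suppose that $u$ survives, so that $\delta_t=\|\Phi^t(u)-c_t\mathbf 1\|_2>0$ for all $t$. We reach a contradiction by proving

$$\delta_t\le D_t/(2\Lambda^2)\quad\text{for all }t. \tag{4}$$

This holds at time $0$. Assume it up to time $t$, and let $s\le t$. Then $D_s>0$ and $c_s\ne c^*$. Put

$$m_s=f[c_s,c_{s+2}],\qquad M_s=\sup_{0<|y-c_s|\le\delta_s}f[c_s,y],\qquad b_s=\frac{c_s+c_{s+2}}2.$$

We have

$$D_{s+1}=(N-2)m_sD_s,\qquad\delta_{s+1}\le(N-2)M_s\delta_s\le\Lambda\delta_s. \tag{5}$$

In particular $M_s>0$. There are three kinds of times $s$.

(i) *Either $c_s<c^*$, or $c_s>c^*$ and $c_{s+2}\ge\theta$.* Convexity on $(-\infty,c_{s+2}]$, respectively concavity on $[c_{s+2},\infty)$, gives $M_s\le m_s$.

(ii) *$c_s>c^*$ and $c_{s+2}<\theta\le b_s$.* This happens at most once. Concavity on $[b_s,\infty)$ gives $M_s\le f[b_s,c_s]\le2m_s$.

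(iii) *$c_s>c^*$ and $b_s<\theta$.* We claim that $m_s>1/(4N)$. Otherwise, convexity gives

$$f[c^*,y]\le f[c_{s+2},b_s]\le2m_s\le1/(2N)\quad\text{for all }y\le b_s,\ y\neq c^*.$$

Then $\Phi$ at least halves the maximum-norm distance to $c^*\mathbf 1$ on the ball of radius $b_s-c^*$ about that point. This ball contains $\Phi^{s+2}(u)$, because $\delta_{s+2}\le\Lambda^2\delta_s\le D_s/2$. So $u$ would collapse, and the claim follows.

The times of kind (iii) up to $t$, if there are any, form a progression $s_0,s_0+2,\dots$. For its first two terms we use $M_s\le L$. A later term $s$ has $c_{s-2}<\theta$ and $\delta_s\le\Lambda^2\delta_{s-2}\le D_{s-2}/2$, so convexity gives $M_s\le m_{s-2}$. The product of $M_s/m_s$ over these times therefore telescopes and is at most $(4NL)^2$.

Combining the three kinds with (5),

$$\delta_{t+1}/D_{t+1}\le32\Lambda^2\,\delta_0/D_0\le1/(2\Lambda^2).$$

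This proves (4). ∎

**Lemma 2.** *Let $z\in T_-$, and let $u$ be a surviving state with $\max u\le z$. Then*

$$\omega(u)>\Lambda^{-6}\bigl(f(z)-f(\max u)\bigr).$$

**Proof.** Put $c_0=\max u$, $c_t=g^t(c_0)$ and $h=f(z)-f(c_0)$. Suppose that $\omega(u)\le\Lambda^{-6}h$, so that $h>0$. For all states $v,v'$,

$$\|\Phi^2(v)-\Phi^2(v')\|_\infty\le N^2L\,\|f(v)-f(v')\|_\infty. \tag{6}$$

Hence $\Phi^2$ has Lipschitz constant $q=N^2L\eta\le1/2$ on the states with $\max v\le z$.

First suppose that $f(c_2)-f(c_0)<h/2$. Then $R=z-c_2>0$, and

$$\eta R\ge f(z)-f(c_2)\ge\max\{h/2,\ |f(c_2)-f(c_0)|\}.$$

By (6), $|c_4-c_2|\le qR$ and $\|\Phi^2(u)-c_2\mathbf 1\|_\infty\le N^2Lh\le R$. So $\Phi^2$ is a contraction of the maximum-norm ball of radius $R$ about $c_2\mathbf 1$ into itself, and this ball contains $\Phi^2(u)$. The orbit of $u$ approaches that of $c_0\mathbf 1$ and collapses, a contradiction.

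Now suppose that $f(c_2)-f(c_0)\ge h/2$, so that $c_2>c_0$. If $c^*\le c_0$, the Lipschitz bound would give $c_2-c^*\le q(c_0-c^*)$, which is impossible. Hence $c_0<c_2\le c^*$, and $c_3$ lies between $c_1$ and $c^*$. Since $|c_3-c_1|\ge(N-2)h/2$,

$$\|\Phi(u)-c_1\mathbf 1\|_2\le(N-2)\sqrt N\,\omega(u)\le2\sqrt N\Lambda^{-6}|c_3-c_1|.$$

For large $N$, Lemma 1 applies to $\Phi(u)$ and $c_1$. Again $u$ collapses, a contradiction. ∎

In particular, if $u$ survives, $H(v)\subset T_-$, and $H(u)$ lies to the left of $H(v)$, then

$$\omega(u)>\Lambda^{-6}\omega(v). \tag{7}$$

The reflected statement holds in $T_+$.

### 4.2. Separation of Orbits

We use a cone condition, a standard tool that has also been applied to synchronization (see, e.g., [10]). Two states $u,v$ are *aligned* if all differences $v_i-u_i$ have the same sign and

$$0<\Delta\le|v_i-u_i|\le2\Delta\quad\text{for all }i,\qquad\text{where }\Delta=\min_i|v_i-u_i|.$$

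The *separation* of two aligned surviving states is

$$\rho(u,v)=\frac{\Delta}{|H(u)|+|H(v)|}.$$

Let $\hat H(u)$ be the closed interval with the same centre as $H(u)$ and three times its length. If $\rho(u,v)>2$, then $\hat H(u)$ and $\hat H(v)$ are disjoint. Call $u$ *regular* if $\sup_{\hat H(u)}\varphi\le2\inf_{\hat H(u)}\varphi$.

For surviving states with $u\le v$ in every coordinate, put $d_i=f(v_i)-f(u_i)$ and $\Sigma=\sum_id_i$. Then $\Phi(u)_i-\Phi(v)_i=\Sigma-2d_i$. Consequently, if $0<4\max_id_i\le\Sigma$, the images are aligned, and by (2)

$$\rho(\Phi(u),\Phi(v))\ge\frac{\Sigma}{4(\omega(u)+\omega(v))}. \tag{8}$$

**Lemma 3.** *If $u,v$ are aligned, regular and surviving, then their images are aligned and*

$$\rho(\Phi(u),\Phi(v))\ge\tfrac N{16}\min\{\rho(u,v),1\}.$$

**Proof.** Assume $u\le v$. If $\hat H(u)$ meets $\hat H(v)$, then $m\le\varphi\le4m$ on their union, for some $m>0$. Thus $m\Delta\le d_i\le8m\Delta$ and $\omega(u)+\omega(v)\le4m(|H(u)|+|H(v)|)$. For $N\ge32$, (8) applies and gives the lower bound $N\rho(u,v)/16$.

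Otherwise, the interval $[\max u,\min v]$ contains the right third of $\hat H(u)$ and the left third of $\hat H(v)$, which are disjoint. By regularity,

$$\gamma=f(\min v)-f(\max u)\ge\tfrac12(\omega(u)+\omega(v)).$$

Hence $\gamma\le d_i\le3\gamma$, and (8) gives the lower bound $N/8$. ∎

We now split the cube into the monotone curves obtained by fixing $w$ in (3). They play the role of the chains in Sperner-type proofs of the Littlewood–Offord inequality [11].

Order the coordinates so that $w_1\le\dots\le w_N$. The initial state $u(r)=Wx$ then satisfies $u_1\ge\dots\ge u_N$. Call $w$ *typical* if $w_1\le1/(10N)$ and at least $N/4$ of the numbers $Nw_i$ lie in $[1/4,4]$. Put

$$J=[N/2,2N],\qquad a=e^{-8}/32,\qquad\beta=\beta(w)=\max_j\frac2j\min\{1,2Nw_j\}.$$

Taking $j=N$ shows that $\beta\ge2/N$.

**Lemma 4.** *The probability that $r\notin J$ or that $w$ is not typical is exponentially small in $N$, and $\mathbb E\beta\le C/N$. For typical $w$ and distinct $r,r'\in J$:*

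*(a) $u(r)$ increases with $r$, and $u(r),u(r')$ are aligned with $\Delta\ge a|r-r'|$;*

*(b) $1/3\le|H(u(r))|\le2$, and $u_1(r)-u_j(r)\le j\beta$ for all $j$.*

**Proof.** A standard exponential lies in $[1/2,2]$ with probability above $0.47$. By Chernoff bounds, outside an event of exponentially small probability, $r\in J$ and at least $N/4$ of the $rw_i$ lie in $[1/2,2]$. These indices have $Nw_i\in[1/4,4]$. Also, $\mathbb P(w_1>1/(10N))=(9/10)^{N-1}$.

The numbers $U_j=1-x_j$ are uniform order statistics. On the event $r\ge N/2$, the inequality $\min\{1,4y\}\le8(1-e^{-y})$ gives $\beta\le16\max_jU_j/j$. For $s\ge2$, the Chernoff bound gives $\mathbb P(U_j>sj/N)\le e^{-sj/8}$. Summing over $j$ and integrating over $s$, we get $\mathbb E\max_jU_j/j\le C/N$. The event $r\ge N/2$ is independent of $\beta$ and has probability at least $1/2$. Hence $\mathbb E\beta\le C/N$.

For (a), we have $du_i/dr=Y-2w_ie^{-rw_i}$ with $Y=\sum_jw_je^{-rw_j}$. Typicality gives $Y\ge2a$, while $w_ie^{-rw_i}\le1/(er)\le1/N$. For large $N$, all these derivatives lie in $[Y/2,Y]$. Integration gives (a).

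For (b), $2\ge2(x_1-x_N)\ge2(e^{-1/5}-e^{-1/2})>1/3$, and $u_1-u_j\le2(1-e^{-rw_j})\le j\beta$. ∎

Fix a typical $w$, and let

$$E=\{r\in J:\ u_1(r)\le\theta\text{ and }u(r)\text{ survives}\}.$$

At time $0$ we use a condition on the top coordinates only. Put $K=96$ and $\tau=K\beta$. Call $r\in E$ *tame* if

$$\varphi(u_1(r))\le2\varphi(u_1(r)-2\tau).$$

For $t\ge1$, write $u^t(r)=\Phi^t(u(r))$. Let $G_t$ be the set of tame $r$ for which $u^s(r)$ is regular for all $1\le s<t$, and put

$$\ell_t=\frac\tau a\Bigl(\frac{16}N\Bigr)^{t-1}.$$

**Lemma 5.** *If $r,r'\in G_t$ and $|r-r'|\ge\ell_t$, then $\hat H(u^t(r))$ and $\hat H(u^t(r'))$ are disjoint.*

**Proof.** Let $r<r'$, $u=u(r)$ and $v=u(r')$. The function $h(y)=f(y)-f(y-\Delta)$ is nondecreasing for $y\le\theta$, so

$$h(v_i)\le d_i\le2h(v_1).$$

Since $v$ survives, $\varphi(v_1)>0$. By tameness, $\varphi\ge\varphi(v_1)/2$ on $[v_1-2\tau,v_1]$. It follows that $0<h(v_1)\le3h(v_1-\tau)$. For $\Delta\le\tau$ this is immediate. For $\Delta>\tau$,

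$$h(v_1)\le h(v_1-\tau)+\int_{v_1-\tau}^{v_1}\varphi\le h(v_1-\tau)+2\int_{v_1-2\tau}^{v_1-\tau}\varphi\le3h(v_1-\tau).$$

By Lemma 4(b), $v_i\ge v_1-\tau$ for $i\le K$. Hence $\Sigma\ge Kh(v_1)/3\ge4\max_id_i>0$, and (8) applies.

Put $\varphi_j=\varphi(v_1-j\beta)$, $Z=\sum_{j=K+1}^{K+N}\varphi_j$ and $\Delta_0=\min\{\Delta,\tau\}$. We have $d_j\ge\Delta_0\varphi(v_j-\tau)\ge\Delta_0\varphi_{K+j}$, so $\Sigma\ge\Delta_0Z$. Tameness gives $Z\ge K\varphi_0/2$. Since $N\beta\ge2$,

$$\max\{\omega(u),\omega(v)\}\le\int_{v_1-2}^{v_1}\varphi\le\beta\sum_{j=0}^{N-1}\varphi_j\le\beta\bigl((K+1)\varphi_0+Z\bigr)\le4\beta Z.$$

By (8), the separation at time $1$ is at least

$$\frac{\Delta_0}{32\beta}\ge3\min\{1,|r-r'|/\ell_1\}.$$

For $N\ge48$, Lemma 3 and induction show that the separation at time $t$ is at least $3\min\{1,|r-r'|/\ell_t\}=3$. ∎

### 4.3. The Volume of the Surviving Set

A state has *left type* if $H(u)\subset T_-$, *right type* if $H(u)\subset T_+$, and *middle type* otherwise. In the last case, $\varphi>\eta$ somewhere on $H(u)$. The *itinerary* of $r\in G_t$ is the sequence of types at times $0,\dots,t-1$. For a surviving state, let $m(u)=\omega(u)/|H(u)|$ be its mean slope.

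**Lemma 6.** *If $r,r'\in G_t$ have the same itinerary, then*

$$\Lambda^{-8t}\le|H(u^t(r))|\,/\,|H(u^t(r'))|\le\Lambda^{8t}.$$

**Proof.** Let $Q_s$ be this ratio at time $s$. We use induction on $s$. The assertion is symmetric, so the two orbits may be exchanged at any step.

For $s=1$, let $r<r'$, $u=u(r)$ and $v=u(r')$, so that $Q_1=\omega(u)/\omega(v)$. Tameness and Lemma 4(b) give

$$\varphi(u_1)/N\le\omega(u)\le2\varphi(u_1),$$

and likewise for $v$. Hence $Q_1\le2N$. For the lower bound there are three cases.

- For the middle type, $Q_1\ge\eta/(2NL)$.
- For the left type with $u_1\ge v_1-2\tau$, tameness gives $Q_1\ge1/(4N)$.
- For the left type with $u_1<v_1-2\tau$, Lemma 2 with $z=v_1$ gives $\omega(u)>\Lambda^{-6}\tau\varphi(v_1)\ge\Lambda^{-7}\omega(v)$.

Now let $1\le s<t$, and let $u,v$ be the two states at time $s$. They are regular, and

$$Q_{s+1}=\omega(u)/\omega(v)=Q_s\,m(u)/m(v).$$

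For the middle type, both mean slopes lie in $[\eta/2,L]$. If $H(u)$ meets $H(v)$, the mean slopes differ by a factor of at most $4$. In both cases the ratio changes by a factor of at most $\Lambda^4$.

In the remaining case we may assume, by reflection and exchange, that both intervals lie in $T_-$ with $H(u)$ on the left. Then $m(u)\le m(v)$, and (7) gives $\Lambda^{-6}<Q_{s+1}\le Q_s$. ∎

**Lemma 7.** *The set $E$ has measure at most $C\beta\ln\Lambda$.*

**Proof.** We divide $E$ into $E\setminus G_1$, the sets $G_t\setminus G_{t+1}$, and $\bigcap_tG_t$.

*Parameters that are not tame.* Take a $(2\ell_1)$-separated subset $r_1<\dots<r_n$ of $E\setminus G_1$, and put $y_k=u_1(r_k)$. By Lemma 4(a), $y_{k+1}-2\tau\ge y_k$. Hence $\varphi(y_{k+1})>2\varphi(y_k)>0$.

Let $n'$ be the number of the $y_k$ that lie in $T_-$. Then $n-n'\le1+\log_2(L/\eta)$. If $n'\ge2$, Lemma 2 with $z=y_{n'}$ gives

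$$2\varphi(y_1)\ge\omega(u(r_1))>\Lambda^{-6}\,2\tau\,\varphi(y_{n'-1})\ge\Lambda^{-6}\,2\tau\,2^{n'-2}\varphi(y_1).$$

Thus $2^{n'-2}\le\Lambda^7$, and $n\le C\ln\Lambda$. By the packing principle, $E\setminus G_1$ has measure at most $C\ell_1\ln\Lambda$.

*Parameters first irregular at time $t$.* Take an $\ell_t$-separated subset of $G_t\setminus G_{t+1}$ with a common itinerary. By Lemma 5, the intervals $\hat H$ at time $t$ are disjoint. At most one of them contains $\theta$. By reflection, it is enough to count those to the left of $\theta$.

Number these $1,\dots,n$ from left to right, and write $H_k,\omega_k,m_k$ for the corresponding quantities. The $m_k$ are positive and nondecreasing. Moreover, $m_{k+2}>2m_k$, because $\varphi$ more than doubles across $\hat H_{k+1}$.

Let $n'$ be the number of $k$ with $H_k\subset T_-$. For $k\ge n'+2$ we have $\eta<m_k\le L$, so $n-n'\le C\ln\Lambda$. If $n'\ge2$, then (7) and Lemma 6 give

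$$\frac{m_{n'}}{m_1}=\frac{\omega_{n'}}{\omega_1}\cdot\frac{|H_1|}{|H_{n'}|}\le\Lambda^{6+8t}.$$

Hence $n\le Ct\ln\Lambda$. There are at most $3^t$ itineraries, so $G_t\setminus G_{t+1}$ has measure at most $Ct\,3^t\ell_t\ln\Lambda$. For $N\ge96$, the sum over $t\ge1$ is at most $C\ell_1\ln\Lambda$.

*Parameters that are always regular.* Disjoint intervals $H$ have total $\omega$ at most $1$, since $0\le f\le1$. By Lemma 5 and the packing principle, the set

$$\{r\in G_t:\ \omega(u^t(r))>2^{-t}\}$$

has measure at most $2^{t+1}\ell_t$. These bounds are summable. Every $r\in\bigcap_tG_t$ survives, so it belongs to infinitely many of these sets. By the Borel–Cantelli lemma, $\bigcap_tG_t$ is a null set.

Since $\ell_1=K\beta/a$, the lemma follows. ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N\ge2$, all $L\ge1$ and every S-shaped $f$ with slope at most $L$,*

$$V_N(f)\le C\left(\frac{\ln(NL)}{N^{3/2}}+\frac1{\sqrt N}\right).$$

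*If $\theta=0$, the term $1/\sqrt N$ may be omitted.*

**Proof.** Bounded values of $N$ are absorbed into $C$. The density of $r$ is at most $N^{-1/2}$, and $r$ is independent of $w$. By Lemmas 4 and 7, the probability that $u^0$ survives and $\max u^0\le\theta$ is therefore at most

$$CN^{-1/2}\,\mathbb E\beta\,\ln\Lambda+Ce^{-N/C}=O(N^{-3/2}\ln\Lambda).$$

Reflection gives the same bound for $\min u^0\ge\theta$.

In the remaining case $\theta\in H(u^0)$, which forces $0\le S+\theta\le2$. This event has probability $O(N^{-1/2})$. If $\theta=0$, its probability is at most $2^N/N!$. ∎

## 5. Transfer Functions That Select the Winner

In this section $N\ge4$, $M\ge10$ and $\mu=MN$. We order the initial state $u=Wx^0$ decreasingly, and call it *dominant* if

$$\sum_{j\ge2}e^{-\mu(u_1-u_j)}\le\tfrac18.$$

Given the maximum $x_1$, the other coordinates, taken unordered, are independent and uniform on $[0,x_1]$. The expectation of the sum is thus at most $(N-1)\,\mathbb E[1/(2\mu x_1)]=1/(2M)$. By Markov's inequality,

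$$\mathbb P(u\text{ is dominant})\ge1-4/M. \tag{9}$$

### 5.1. S-Shaped Functions

Put $\alpha=1/(4N)$, and consider

$$f(y)=(1-\alpha)\sigma(\lambda y)+\alpha\psi(y). \tag{10}$$

The function $\psi$ will have an exponential tail, which isolates the largest coordinate as in the familiar softmax rule. The steep logistic term then amplifies the small lead.

**Lemma 8.** *Let $\lambda\ge4N$. Let $\psi:\mathbb R\to[0,1]$ be differentiable and nondecreasing, with $\psi(0)=1/2$ and $\psi'(y)\le1$ for $|y|\ge1/2$. If $x\in[0,1]^N$ and $(Wx)_1\ge N/\lambda$, then the orbit of $x$ converges to a fixed point $(x_+,x_-,\dots,x_-)$ with $x_+\ge1-2\alpha$ and $x_-\le\alpha$.*

**Proof.** For $j\ge2$ we have $(Wx)_1+(Wx)_j=-2\sum_{k\ne1,j}x_k\le0$, so $(Wx)_j\le-N/\lambda$. Since $e^{-N}\le\alpha/2$, the next activation vector lies in the box

$$[1-2\alpha,1]\times[0,\alpha]^{N-1}.$$

On this box, $(Wx)_1\ge1/2$ and $(Wx)_j\le-1/2$, so the box is invariant. For $|y|\ge1/2$, we have $f'(y)\le\lambda e^{-\lambda/2}+\alpha\le1/(2N)$. The update is therefore a contraction of the box in the maximum norm. Its fixed point is unique, and hence invariant under permutations of the last $N-1$ coordinates. ∎

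**Theorem 2.** *Let $M\ge10$.*

*(a) For every $N\ge4$ and all sufficiently large $\lambda$, the S-shaped function $f(y)=(1-\alpha)\sigma(\lambda y)+\alpha\sigma(MNy)$ satisfies $B_N(f)\ge1-5/M$.*

*(b) If $N\ge9M^2$ and $L\ge N^{10}$, there is an analytic, strictly increasing S-shaped function with slope at most $L$, $\theta=0$ and $f(-y)=1-f(y)$, such that*

$$B_N(f)\ge\frac{1-5/M}{\lceil4M^2N^{3/2}/\ln L\rceil}.$$

*For the orbits counted in these bounds, the winner's limit is at least $1-1/(2N)$ and the other limits are at most $1/(4N)$.*

**Proof.** Suppose that $u$ is dominant and that, for some $\delta>0$,

$$\tfrac12\delta e^{-\mu(u_1-u_i)}\le\alpha\psi(u_i)\le\delta e^{-\mu(u_1-u_i)}\quad\text{for all }i. \tag{11}$$

Then $\Phi(u)_1\ge\delta/2-\delta/8-Ne^{\lambda u_2}$. So Lemma 8 applies after one step, provided that

$$\tfrac38\delta-Ne^{\lambda u_2}\ge N/\lambda. \tag{12}$$

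To check (11), we use $e^y/2\le\sigma(y)\le e^y$ for $y\le0$.

(a) The function $\psi(y)=\sigma(\mu y)$ meets the conditions of Lemma 8. Fix a dominant state. If $u_1>0$, that lemma applies directly for large $\lambda$. If $u_1\le0$, then $u_2<0$ and (11) holds with $\delta=\alpha e^{\mu u_1}$, so (12) holds for large $\lambda$. By (9) and Fatou's lemma, $\liminf_{\lambda\to\infty}B_N(f)\ge1-4/M$.

(b) We move the exponential tail to the place where the initial states lie. Take $\lambda=4L$ and, for some $R\in[1,N]$ chosen below,

$$\psi(y)=\frac1{2R}\int_{-R}^R\sigma(\mu(y+s))\,ds.$$

Then $\psi(-y)=1-\psi(y)$ and $0<\psi'\le1/(2R)$. Also,

$$\psi''(y)=\frac{\mu}{2R}\bigl(\sigma'(\mu(y+R))-\sigma'(\mu(y-R))\bigr)$$

has the sign of $-y$. So (10) has the stated shape and slope, and Lemma 8 is applicable.

Put $b=\ln L/(2\mu)$, and let $u$ be dominant with $u_1\in[-R-b,-R]$. Integrating the bounds on $\sigma$ gives (11) with

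$$\delta=\alpha\,\frac{1-e^{-2\mu R}}{2\mu R}\,e^{\mu(u_1+R)}\ge\frac{L^{-1/2}}{16MN^3}\ge\frac{L^{-1/2}}{N^4}\ge\frac NL=\frac{4N}\lambda.$$

Since $e^{\lambda u_2}\le e^{-\lambda}\le1/(2\lambda)$, condition (12) holds.

It remains to choose $R$. The interval

$$J_0=[-N/2-M\sqrt N,\ -N/2+M\sqrt N]$$

is contained in $[-N,-1]$. We have $u_1=2x_1-S$, where $S$ has mean $N/2$ and variance $N/12$. Chebyshev's inequality gives $\mathbb P(u_1\notin J_0)\le1/(3M^2)$. By (9), $u$ is dominant with $u_1\in J_0$ with probability at least $1-5/M$.

Cover $J_0$ by $n=\lceil2M\sqrt N/b\rceil=\lceil4M^2N^{3/2}/\ln L\rceil$ intervals of length $b$ with right endpoints in $J_0$. One of them receives at least $1/n$ of this probability. Take $-R$ to be its right endpoint. ∎

**Corollary 1.** *(a) Fix $0<p<1$. As $N\to\infty$, the infimum of the slopes of S-shaped functions with $V_N(f)\ge p$ is $\exp(\Theta(N^{3/2}))$, with constants depending on $p$.*

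*(b) Let $N\ge900$ and $L\ge N^{10}$. The supremum of $V_N(f)$ over S-shaped functions with $\theta=0$ and slope at most $L$ is within absolute constant factors of*

$$\min\{1,\ N^{-3/2}\ln L\}.$$

*If $L\ge e^N$, the restriction $\theta=0$ may be removed.*

*Both statements also hold with $B_N$ in place of $V_N$.*

**Proof.** Combine $B_N\le V_N$ with Theorems 1 and 2(b). Take $M=\max\{10,5/(1-p)\}$ for (a), and $M=10$ for (b). ∎

### 5.2. Sums of Two S-Shaped Functions

Theorem 1 fails once the derivative may have two peaks. The threshold then falls to $1/2$, the smallest value allowed by (2).

**Theorem 3.** *For every $L>1/2$, $N\ge4$ and $M\ge10$, there is an $L$-Lipschitz function $f:\mathbb R\to[0,1]$, which is a sum of two S-shaped functions, such that*

$$B_N(f)\ge1-\frac4M-\frac{3^N}{N!}.$$

**Proof.** Define $\varepsilon$ by $2N^2\varepsilon=1-1/(2L)$, and let

$$h(y)=\begin{cases}(\varepsilon/\mu)\,e^{\mu(y+1)},&y\le-1,\\ \varepsilon/\mu+\varepsilon(y+1),&y\ge-1.\end{cases}$$

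For a small $\zeta>0$, define $z$ and $z_*$ by

$$z_*=z+\frac{\zeta}{2L}=-(N-2)h(z).$$

As $\zeta\to0$, both tend to

$$-\frac{(N-2)\varepsilon(1+1/\mu)}{1+(N-2)\varepsilon}\in(-1,-\varepsilon).$$

Fix $\zeta$ so small that $[z_*-2N\zeta,\ z_*+2N\zeta]\subset(-1,-\varepsilon)$ and $N\zeta/L\le h(-N)/2$.

Let $f=h$ on $(-\infty,z]$. To the right of $z$, let $f$ be continuous, with slope $L$ on $[z,z+\zeta/L]$ and on $[0,(N-1)\zeta/L]$, and slope $0$ elsewhere. This function takes values in $[0,1]$ and is the sum of an S-shaped function and a ramp. Between its two steep pieces it equals $k=h(z)+\zeta$.

Let the initial state be dominant with $u_1\le-1$. By (9) and $\mathbb P(S\le3)\le3^N/N!$, this event has at least the stated probability.

After one step, $x_1^1=\delta$ for some $\delta\in[h(-N),\varepsilon/\mu]$, and $\sum_{j\ge2}x_j^1\le\delta/8$. Thus $u_1^1\ge7\delta/8\ge(N-1)\zeta/L$, while $u_j^1\in[-\varepsilon,0]$ for $j\ge2$. It follows that

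$$x^2=(k+(N-1)\zeta,\,k,\dots,k),\qquad u_1^2=z_*+\zeta,\qquad u_j^2=z_*-(2N-3)\zeta.$$

Hence $x^3$ has the form

$$(k,\ h(z)-\xi,\dots,h(z)-\xi),\qquad0\le\xi\le2N\varepsilon\zeta. \tag{13}$$

For any vector of the form (13), the first input is $z_*+\zeta+(N-1)\xi$, which lies in $[z+\zeta/L,0]$. The other inputs are $z_*-\zeta+(N-3)\xi$, which lies in $[-1,z]$ by the choice of $\varepsilon$. The next vector is therefore again of the form (13), with

$$\xi'=\varepsilon\bigl((1-\tfrac1{2L})\zeta-(N-3)\xi\bigr)\in[0,\varepsilon\zeta].$$

The map $\xi\mapsto\xi'$ is a contraction. So the orbit converges to a fixed point whose first coordinate exceeds the others by at least $\zeta$. ∎

## 6. Relation to Decision

The weights from the positive neurons to the decision neurons also form the matrix $W$ [2,4]. The positive neurons therefore contribute exactly $u_i^t$ to the input of decision neuron $i$. Along a collapsing orbit, the differences between these contributions tend to zero. In the limit, the decision is left to the other neurons.

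Theorem 1 shows that, for many classes and most initial values, no S-shaped function of moderate slope avoids this outcome. Even a slope of $e^N$ leaves only a proportion $O(N^{-1/2})$ of surviving initial values. The functions of Theorem 2 give the winner an advantage greater than one at the input of its decision neuron, at the cost of an enormous slope. The function of Theorem 3 has a small slope, but its margin is extremely small. These examples mark the limits of Theorem 1 and are not proposed as practical classifiers.

Two restrictions should be kept in mind. The constant in Theorem 1 has not been optimized, and the bound is informative only for large $N$. Also, volume treats all initial vectors alike, whereas a particular dataset may be concentrated on a small part of the cube.

## 7. Conclusions and Future Work

We studied the positive neurons of an FRCN with an arbitrary S-shaped transfer function. Keeping them apart for a fixed proportion $0<p<1$ of the initial values requires slope $\exp(\Theta(N^{3/2}))$, and a slope of this order also suffices to select the correct winner. The loss of information observed in [4] thus extends far beyond the logistic function and the contractive range.

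Three questions remain open. The first is the constant in the exponent of Corollary 1(a). The second is whether the term $N^{-1/2}$ in Theorem 1 can be removed for every $\theta$. The third is the least slope needed by a general monotone function when the winning margin must stay bounded away from zero.

## References

1. Kosko, B. Fuzzy cognitive maps. *Int. J. Man-Mach. Stud.* **1986**, *24*, 65–75.
2. Nápoles, G.; Mosquera, C.; Falcon, R.; Grau, I.; Bello, R.; Vanhoof, K. Fuzzy-rough cognitive networks. *Neural Netw.* **2018**, *97*, 19–27.
3. Concepción, L.; Nápoles, G.; Grau, I.; Pedrycz, W. Fuzzy-rough cognitive networks: Theoretical analysis and simpler models. *IEEE Trans. Cybern.* **2022**, *52*, 2994–3005.
4. Harmati, I.Á. Dynamics of fuzzy-rough cognitive networks. *Symmetry* **2021**, *13*, 881.
5. Marcus, C.M.; Westervelt, R.M. Dynamics of iterated-map neural networks. *Phys. Rev. A* **1989**, *40*, 501–504.
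6. Koiran, P. Dynamics of discrete time, continuous state Hopfield networks. *Neural Comput.* **1994**, *6*, 459–468.
7. Grossberg, S. Contour enhancement, short term memory, and constancies in reverberating neural networks. *Stud. Appl. Math.* **1973**, *52*, 213–257.
8. Bueno, S.; Salmeron, J.L. Benchmarking main activation functions in fuzzy cognitive maps. *Expert Syst. Appl.* **2009**, *36*, 5221–5229.
9. de Melo, W.; van Strien, S. *One-Dimensional Dynamics*; Springer: Berlin, Germany, 1993.
10. Oukil, W.; Thieullen, P.; Kessi, A. Invariant cone and synchronization state stability of the mean field models. *arXiv* **2018**, arXiv:1806.10916.
11. Erdős, P. On a lemma of Littlewood and Offord. *Bull. Am. Math. Soc.* **1945**, *51*, 898–902.
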